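# THE ERROR IN THE LINEAR EXPANSION OF W-MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mappings $T_k$ are affine, their $W$-mapping multiplies out to a convex combination $V$ of the products $T_1\cdots T_k$. We measure the error of this expansion for nonexpansive mappings. In a Hilbert space, $\|Wx-Vx\|$ is at most $1/\sqrt2$ times the diameter of the orbit of $x$, however many mappings are nested, and $1/\sqrt2$ is optimal. Relative to the displacement of $x$ under consecutive products, we find the best constant for prescribed weights whenever they all lie on one side of $1/3$. For arbitrary finite formulas built from compositions and convex combinations, the worst error is governed by the Strahler number $k$ of the formula. In dimension at least two, we compute it exactly in Hilbert spaces, where it is asymptotic to $\sqrt k$ times the diameter of the orbit, and we show that in a Banach space it is $o(k)$ if and only if the space is uniformly smooth.

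**Key Words and Phrases:** $W$-mapping, nonexpansive mapping, Zarantonello's inequality, Halpern iteration, Strahler number, modulus of smoothness.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 46B20.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $T_1,T_2,\dots$ are nonexpansive self-mappings of $C$. Their set $F$ of common fixed points may be empty. Fix weights $\lambda_k\in[0,b]$, where $b<1$ and $\lambda_1>0$. The $W$-mapping $W_n=U_{n,1}$ is given by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1).\tag{1.1}$$

For positive weights and $F\neq\emptyset$, Shimoji and Takahashi [8] proved that $Wx=\lim_nW_nx$ exists and that the fixed point set of $W$ is $F$. We regard $W_n$ as the case of $W$ in which $\lambda_k=0$ and $T_k=I$ for $k>n$.

Razani and Yazdi [7] used $W_n$ in a viscosity scheme for equilibrium and fixed point problems. In their Example 3.1 they multiply (1.1) out. With $\pi_0=1$, $\pi_k=\lambda_1\cdots\lambda_k$ and $p_k=\pi_k-\pi_{k+1}$, the outcome is

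$$V=p_0I+p_1T_1+p_2T_1T_2+p_3T_1T_2T_3+\cdots.\tag{1.2}$$

They need $W=V$ only for $T_k=I$, and it holds for all affine $T_k$. For nonlinear mappings it fails (see Example 3.1 below). *How far apart can $Wx$ and $Vx$ be?*

We have not found this question in the literature, although it contains two classical comparisons. Suppose that $T_k=T$. For constant weights, $W$ is a resolvent of $I-T$ and $V$ is an Abel mean of the powers of $T$. For $p_0=\dots=p_n=1/(n+1)$, $Wx$ is the Halpern iterate studied by Wittmann [12], and $Vx$ is the Cesàro mean studied by Baillon [1].

The closest earlier result is Zarantonello's inequality, which moves one mapping across one convex combination.

**Theorem 1.1** [13] *If $T:C\to H$ is nonexpansive, $v_1,\dots,v_n\in C$, $a_i\ge0$ and $\sum a_i=1$, then*

$$\Big\|T\Big(\sum_ia_iv_i\Big)-\sum_ia_iTv_i\Big\|^2\le\sum_{i<j}a_ia_j\big(\|v_i-v_j\|^2-\|Tv_i-Tv_j\|^2\big).$$

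Bruck [2] obtained a counterpart in uniformly convex spaces. One can apply Theorem 1.1 at each level of (1.1) and add the errors, but the resulting estimate can blow up as the weights approach $1$ (Example 3.2). Recently, Sulaver [10] gave a descent estimate for $W$-mappings and characterized the weights for which $W$ always exists. Those results concern the residuals $\|x-T_kx\|$ and the existence of $W$, rather than the position of $Wx$.

In this paper, we extend Theorem 1.1 to the whole nested expression, with no loss in the depth. Put

$$\Delta=\sup\{\|x-T_i\cdots T_jx\|:2\le i\le j\}.\tag{1.3}$$

This is at most the diameter of the orbit of $x$, and at most $2\operatorname{dist}(x,F)$ if $F\ne\emptyset$. For $\Delta<\infty$ we obtain $\|Wx-Vx\|\le\Delta/\sqrt2$ (Theorem 2.5). Theorem 2.6 gives the best constant when all weights lie on one side of $1/3$. Both classical comparisons follow, with equality cases for the Cesàro mean and, when the weight is at least $1/3$, for the Abel mean.

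We then explain why the depth plays no role. For general formulas, the error depends on the Strahler number, which essentially counts the registers needed to evaluate the formula [4] and equals $1$ for every $W_n$. In dimension at least two, we determine the worst error for Strahler number at most $k$: exactly in Hilbert spaces (Theorem 2.8) and, for $k\geq9$, up to absolute factors in each Banach space (Theorem 2.9).

## 2. Main results

We use repeatedly the identity

$$\|\lambda u+(1-\lambda)v\|^2=\lambda\|u\|^2+(1-\lambda)\|v\|^2-\lambda(1-\lambda)\|u-v\|^2\tag{2.1}$$

in $H$, together with four lemmas. The first two are known.

**Lemma 2.1** (Kirszbraun–Valentine [11]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The modulus of smoothness of a real Banach space $X$ is

$$\rho(t)=\sup\{\tfrac12(\|e+h\|+\|e-h\|)-1:\ \|e\|=1,\ \|h\|\le t\}.$$

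The space is uniformly smooth if $\rho(t)/t\to0$ as $t\to0$.

**Lemma 2.2** [5] *If $\dim X\ge2$, then $\rho$ is continuous and convex, $\rho(0)=0$, and $\rho(t)\ge\sqrt{1+t^2}-1$. In particular, $\rho$ is strictly increasing and $\rho(t)/t$ is nondecreasing.*

In the Euclidean plane, let $a=(\frac12,0)$, $a'=(-\frac12,0)$ and $\delta(v)=\operatorname{dist}(v,\{a,a'\})$. For a unit vector $e$, the mappings $v\mapsto a+\delta(v)e$ and $v\mapsto a'+\delta(v)e$ are nonexpansive and map $\{a,a'\}$ into itself.

**Lemma 2.3** *Let $\lambda\in[0,1]$, $\mu\ge0$ and $\sigma=\sqrt{\mu^2+\lambda(1-\lambda)}\ge\frac12$. Put $z=(0,\sqrt{\sigma^2-1/4})$. Then $\delta(z)=\sigma$, and $z=\lambda a+(1-\lambda)a'+\mu e$ for some unit vector $e$.*

*Proof.* The first claim is clear. The squared distance from $z$ to $\lambda a+(1-\lambda)a'$ is $(\lambda-\frac12)^2+\sigma^2-\frac14=\mu^2$. ∎

Write $y_{k,j}=T_k\cdots T_jx$ for $j\ge k$, and $y_{k,k-1}=x$. Also put

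$$r_k=\sum_{j\ge k}\lambda_k\cdots\lambda_j,\qquad\text{so that}\qquad r_k=\lambda_k(1+r_{k+1})\le\frac b{1-b}.$$

**Lemma 2.4** *Let $x\in C$ and $\Delta<\infty$. The limits $z_k=\lim_nU_{n,k}x$ exist and form the only bounded solution in $C$ of*

$$z_k=(1-\lambda_k)x+\lambda_kT_kz_{k+1}.\tag{2.2}$$

*For $j\geq1$, put $s_j=\|z_2-y_{2,j}\|^2$ and $\omega_j=\lambda_{j+1}\|x-T_{j+1}z_{j+2}\|^2$. Then $\omega_j\le\lambda_{j+1}(1+r_{j+2})^2\Delta^2$ and*

$$\lambda_1s_j\le\sum_{i=1}^{j-1}p_i\big(\|x-y_{i+1,j}\|^2-\omega_i\big)+\pi_{j+1}\omega_j.\tag{2.3}$$

*Equality holds in (2.3) if, for $2\le k\le j$, $T_k$ preserves the distance between $z_{k+1}$ and $y_{k+1,j}$.*

*Proof.* We have $\|U_{n+1,k}x-U_{n,k}x\|\le\lambda_k\cdots\lambda_{n+1}\Delta$, so the limits exist and satisfy (2.2). For $k\ge2$,

$$\|U_{n,k}x-x\|\le\lambda_k(\|U_{n,k+1}x-x\|+\Delta).$$

Downward induction and passage to the limit give $\|z_k-x\|\le r_k\Delta$. Thus $\{z_k\}$ is bounded, and the estimate for $\omega_j$ follows. Two bounded solutions of (2.2) satisfy $\|z_k-z_k'\|\le b\|z_{k+1}-z'_{k+1}\|$, so they coincide.

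For $2\le k\le j$, apply (2.1) to

$$z_k-y_{k,j}=(1-\lambda_k)(x-y_{k,j})+\lambda_k(T_kz_{k+1}-T_ky_{k+1,j})$$

and multiply by $\pi_{k-1}$. Since $T_k$ is nonexpansive,

$$\pi_{k-1}\|z_k-y_{k,j}\|^2\le p_{k-1}\big(\|x-y_{k,j}\|^2-\omega_{k-1}\big)+\pi_k\|z_{k+1}-y_{k+1,j}\|^2 .$$

Summing over $k$ and using $\pi_j\|z_{j+1}-x\|^2=\pi_{j+1}\omega_j$ gives (2.3) and its equality case. ∎

We can now compare $W$ with $V$.

**Theorem 2.5** *Let $x\in C$ and $\Delta<\infty$. Then*

$$\|Wx-Vx\|^2\le\sum_{1\le i<j}p_ip_j\Big(\|x-T_{i+1}\cdots T_jx\|^2-\|T_1\cdots T_ix-T_1\cdots T_jx\|^2\Big).\tag{2.4}$$

*Consequently,*

$$\|Wx-Vx\|\le\Big(\sum_{1\le i<j}p_ip_j\Big)^{1/2}\Delta\le\frac{\Delta}{\sqrt2}.\tag{2.5}$$

*In particular, $\|Wx-Vx\|\le\sqrt2\operatorname{dist}(x,F)$ if $F\ne\emptyset$.*

*Proof.* All the series below converge absolutely. Multiply (2.3) by $p_j$ and sum over $j\geq1$. Since $\sum_{j>i}p_j=\pi_{i+1}$, the terms containing $\omega_i$ cancel. Hence

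$$\lambda_1\sum_{j\ge1}p_js_j\le\sum_{1\le i<j}p_ip_j\|x-y_{i+1,j}\|^2.\tag{2.6}$$

On the other hand,

$$Wx-Vx=\sum_{j\ge1}p_j(T_1z_2-y_{1,j}),\qquad\|T_1z_2-y_{1,j}\|^2\le s_j.\tag{2.7}$$

Expanding the square and using $\sum_{j\ge1}p_j=\lambda_1$, we get

$$\|Wx-Vx\|^2=\lambda_1\sum_{j\ge1}p_j\|T_1z_2-y_{1,j}\|^2-\sum_{1\le i<j}p_ip_j\|y_{1,i}-y_{1,j}\|^2.$$

Together with (2.6) and (2.7), this proves (2.4). Finally, $\sum_{1\le i<j}p_ip_j\le\frac12$. ∎

For given weights, let $c$ be the least constant such that $\|Wx-Vx\|\le c\Delta$ for all $H$, $C$, $\{T_k\}$ and $x$ with $\Delta<\infty$.

**Theorem 2.6** *(i) If $\lambda_k\ge\frac13$ for all $k\ge2$, then $c=\big(\sum_{1\le i<j}p_ip_j\big)^{1/2}$.*

*(ii) If $\lambda_k\le\frac13$ for all $k\ge2$, then*

$$c=\sum_{j\ge1}p_jd_j,\qquad\text{where}\quad d_j=\Big(r_2^2+\frac1{\lambda_1}\sum_{i=1}^{j-1}\pi_i(1-2r_{i+1})\Big)^{1/2}.$$

*In both cases $c$ is attained by a family with a common fixed point. In (i) it is attained in the plane, at a point whose orbit has two elements.*

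*Proof.* (i) By (2.5), it suffices to give an example. For $k\geq2$, define $\sigma_k\geq0$ by $\sigma_k^2=\pi_{k-1}^{-2}\sum_{k-1\le i<j}p_ip_j$. Then $\sigma_k^2=\lambda_k^2\sigma_{k+1}^2+\lambda_k(1-\lambda_k)$, so

$$\sigma_k^2-\tfrac14=\lambda_k^2\big(\sigma_{k+1}^2-\tfrac14\big)+\tfrac14(3\lambda_k-1)(1-\lambda_k)\ge\lambda_k^2\big(\sigma_{k+1}^2-\tfrac14\big).$$

Iterating and using $\lambda_k\le b<1$ gives $\sigma_k\ge\frac12$.

Let $z_k$ and $e_k$ be given by Lemma 2.3 for $\lambda=\lambda_k$ and $\mu=\lambda_k\sigma_{k+1}$, and let $e_1$ be any unit vector. Take $x=a'$ and $T_kv=a+\delta(v)e_k$. The points $z_k$ form a bounded solution of (2.2) for $k\geq2$. Every $T_k$ sends $a$ and $a'$ to $a$. Hence $a\in F$, $\Delta=1$ and, by (2.7), $Wx-Vx=\lambda_1\sigma_2e_1$. This vector has the required norm.

(ii) If $\lambda_2=0$, then $W=V$ and the stated sum is zero, so assume $\lambda_2>0$. For $k\ge2$ we have $r_k\le\frac12$. Therefore $0<d_1\le d_2\le\cdots$.

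First we construct an example in $L^2[0,1]$. Let

$$x=0,\qquad e=\mathbf 1_{[0,1]},\qquad q=2\cdot\mathbf 1_{[1/2,1]},\qquad g_t=e-2\cdot\mathbf 1_{[0,t]}\quad(0\le t\le\tfrac14).$$

For real $\alpha$,

$$\|g_t-g_s\|^2=4|t-s|,\qquad\|\alpha e-g_t\|^2=(1-\alpha)^2+4\alpha t,$$
$$\|\alpha e-q\|^2=(1-\alpha)^2+1,\qquad\|g_t-q\|=1.$$

For $k\ge2$, write $r=r_{k+1}$ and set

$$T_kq=q,\quad T_k0=e=g_0,\quad T_k(re)=(1+r)e,\quad T_kg_t=g_{t'},\quad t'=\frac{1-2r+4rt}{4(1+r)}\in[0,\tfrac14].$$

This mapping preserves the distances from $re$ to $0$ and to each $g_t$. It does not increase the distances among $0$ and the $g_t$, because $4t'\le1$ and $t\mapsto t'$ has slope in $[0,1)$. It does not increase distances to $q$, because $r\le\frac12$. Extend it by Lemma 2.1.

The points $z_k=r_ke$ solve (2.2) for $k\ge2$. Each $y_{k,j}$ with $2\le k\le j$ is one of the $g_t$, so it has norm $1$, and $\Delta=1$. Thus (2.3) is an equality, with $\omega_j$ equal to $\omega_j^*=\lambda_{j+1}(1+r_{j+2})^2$. We have $s_1=r_2^2$, and subtracting consecutive equalities gives

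$$\lambda_1(s_{j+1}-s_j)=p_j-\pi_{j+1}(1+r_{j+2})^2+\pi_{j+1}r_{j+2}^2=\pi_j(1-2r_{j+1}).$$

So $s_j=d_j^2$, that is,

$$\lambda_1d_j^2=\sum_{i=1}^{j-1}p_i(1-\omega_i^*)+\pi_{j+1}\omega_j^*.\tag{2.8}$$

The nonexpansive mapping $T_1v=q+(\|v-z_2\|-\|q-z_2\|)e$ fixes $q$, and (2.7) gives $\|Wx-Vx\|=\sum_jp_jd_j$.

Next, consider an arbitrary family. By (2.5) and scaling, we may assume $\Delta=1$. Lemma 2.4 gives $\varepsilon_j:=\omega_j^*-\omega_j\ge0$. From (2.3) and (2.8),

$$\lambda_1(s_j-d_j^2)\le\sum_{i=1}^{j-1}p_i\varepsilon_i-\pi_{j+1}\varepsilon_j.$$

Multiply by $p_j/d_j$ and sum. Since $\{d_j\}$ is nondecreasing,

$$\lambda_1\sum_{j\ge1}p_j\frac{s_j-d_j^2}{d_j}\le\sum_{i\ge1}p_i\varepsilon_i\sum_{j>i}p_j\Big(\frac1{d_j}-\frac1{d_i}\Big)\le0.$$

Now $\sqrt{s_j}\le d_j+(s_j-d_j^2)/(2d_j)$, so (2.7) yields $\|Wx-Vx\|\le\sum_jp_j\sqrt{s_j}\le\sum_jp_jd_j$. ∎

We turn to general formulas. Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $\mathcal S$ be a semigroup of nonexpansive self-mappings of $C$ containing $I$. No common fixed point is assumed. A *formula* is either $I$ or

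$$\Phi=\lambda S_1\Phi_1+(1-\lambda)S_2\Phi_2,\tag{2.9}$$

where $\lambda\in[0,1]$, $S_1,S_2\in\mathcal S$, and $\Phi_1,\Phi_2$ are formulas already built. Thus a formula is a finite binary tree carrying weights and mappings.

The *order*, or Strahler number, of $I$ is $0$. If $\Phi_1$ and $\Phi_2$ have different orders, the order of (2.9) is the larger one. Otherwise it is their common order plus one. Hence, if (2.9) has order at most $k$, both branches have order at most $k$ and one of them has order at most $k-1$.

Fix $x\in C$ whose orbit $\mathcal Sx$ has finite diameter $D$. Define a random point $Y_\Phi\in\mathcal Sx$ as follows. Put $Y_I=x$. For (2.9), toss an independent coin, and let $Y_\Phi$ be $S_1Y_{\Phi_1}$ with probability $\lambda$ and $S_2Y_{\Phi_2}$ otherwise. Then $\widehat\Phi x=\mathbb EY_\Phi$ is the result of multiplying $\Phi$ out as if all mappings were affine. For $\Phi=W_n$ it is (1.2).

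For (2.9), put

$$v=\lambda(S_1\Phi_1x-S_1Y_{\Phi_1})+(1-\lambda)(S_2\Phi_2x-S_2Y_{\Phi_2}),\qquad h=S_2Y_{\Phi_2}-S_1Y_{\Phi_1}.$$

Then

$$\|v\|\le\lambda\|\Phi_1x-Y_{\Phi_1}\|+(1-\lambda)\|\Phi_2x-Y_{\Phi_2}\|,\qquad\|h\|\le D,\tag{2.10}$$

and, conditionally on $Y_{\Phi_1}$ and $Y_{\Phi_2}$,

$$\Phi x-Y_\Phi=\begin{cases}v+(1-\lambda)h&\text{with probability }\lambda,\\ v-\lambda h&\text{with probability }1-\lambda.\end{cases}\tag{2.11}$$

Define two numbers, depending only on the weighted tree, by $\mu(I)=\sigma(I)=0$ and

$$\mu(\Phi)=\lambda\sigma(\Phi_1)+(1-\lambda)\sigma(\Phi_2),\qquad\sigma(\Phi)=\sqrt{\mu(\Phi)^2+\lambda(1-\lambda)}.$$

**Theorem 2.7** *In a Hilbert space, every formula satisfies $\|\Phi x-\widehat\Phi x\|\le\mu(\Phi)D$. If $\sigma(\Psi)\ge\frac12$ for every proper subformula $\Psi\ne I$, then equality holds, with $D=1$, for a formula in the plane with the same weighted tree.*

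*Proof.* We show by induction that $\mathbb E\|\Phi x-Y_\Phi\|^2\le\sigma(\Phi)^2D^2$. This is clear for $I$. For (2.9), Minkowski's inequality and (2.10) give $\mathbb E\|v\|^2\le\mu(\Phi)^2D^2$. By (2.11),

$$\mathbb E\|\Phi x-Y_\Phi\|^2=\mathbb E\|v\|^2+\lambda(1-\lambda)\mathbb E\|h\|^2\le\sigma(\Phi)^2D^2.$$

Also $\Phi x-\widehat\Phi x=\mathbb Ev$, which proves the estimate.

For equality, take $x=a$. At each inner node $\Psi$ use $S_1u=a+\delta(u)e$ and $S_2u=a'+\delta(u)e$. Here $e$ comes from Lemma 2.3 with $\mu=\mu(\Psi)$, except at the root, where it is any unit vector. Working up from the leaves, we find that $\Psi x=\lambda a+(1-\lambda)a'+\mu(\Psi)e$ at every inner node, and that $\delta(\Psi x)=\sigma(\Psi)$ below the root. At the root, $\widehat\Phi x=\lambda a+(1-\lambda)a'$. ∎

Let $\kappa_k(X)$ be the least constant such that $\|\Phi x-\widehat\Phi x\|\le\kappa_k(X)D$ for all $C\subset X$, $\mathcal S$ and $x$ as above, and all formulas of order at most $k$.

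**Theorem 2.8** *If $\dim H\ge2$, then $\kappa_k(H)=\kappa_k$, where*

$$\kappa_0=0,\qquad\kappa_k=\tfrac12\Big(\kappa_{k-1}+\sqrt{\kappa_{k-1}^2+2}\Big).$$

*We have $\kappa_k\le\sqrt k$ and $\kappa_k/\sqrt k\to1$. Moreover, every tree of order $k\geq1$ can be given weights and mappings for which $D=1$ and $\|\Phi x-\widehat\Phi x\|\ge\frac12\sqrt{k-1}$.*

*Proof.* For $k\ge1$ we have $\kappa_{k-1}=\kappa_k-1/(2\kappa_k)$ and $\kappa_k^2\ge\frac12$. Hence $\kappa_k^2-\kappa_{k-1}^2=1-1/(4\kappa_k^2)\in[\frac12,1]$, which gives the two claims on growth.

We show by induction on the tree that $\sigma(\Phi)\le\kappa_k$ when $\Phi$ has order at most $k$. If $t$ is the weight of a branch of order at most $k-1$, then

$$\sigma(\Phi)^2\le\Big(\kappa_k-\frac t{2\kappa_k}\Big)^2+t(1-t)=\kappa_k^2-t^2\Big(1-\frac1{4\kappa_k^2}\Big)\le\kappa_k^2.$$

Since $\mu\le\sigma$, Theorem 2.7 gives $\kappa_k(H)\le\kappa_k$.

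Call a weighted tree *admissible* if $\sigma\ge\frac12$ at all its inner nodes. Let $\kappa_k'$ be the supremum of $\sigma$ over admissible trees of order at most $k$. Then $\kappa'_0=0$, and $\frac12\le\kappa_k'\le\kappa_k$ for $k\geq1$. Suppose that $\kappa'_{k-1}=\kappa_{k-1}$ but $\kappa_k'<\kappa_k$. Then $2\kappa_k'(\kappa_k'-\kappa_{k-1})<1$, so for small $t>0$,

$$\big((1-t)\kappa_k'+t\kappa_{k-1}\big)^2+t(1-t)>(\kappa_k')^2.$$

Join nearly extremal admissible trees of orders at most $k$ and at most $k-1$, with weights $1-t$ and $t$. The result is admissible, has order at most $k$, and has $\sigma>\kappa_k'$. This contradiction shows that $\kappa_k'=\kappa_k$ for all $k$.

If $k\geq1$ and $\Phi$ is admissible of order at most $k$, then $1\cdot S_1\Phi+0\cdot S_2I$ has order at most $k$ and $\mu=\sigma(\Phi)$. The equality case of Theorem 2.7 now gives $\kappa_k(H)\ge\kappa_k$.

For the last claim, use weights $\frac12,\frac12$ at nodes whose branches have equal order. At the other nodes, put weight $1$ on the branch of higher order. Every subtree of order $j$ then has $\sigma=\frac12\sqrt j$, and the root has $\mu\ge\frac12\sqrt{k-1}$. Theorem 2.7 applies again. ∎

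Thus a class of trees has a uniformly bounded error, over all weights and mappings, exactly when its orders are bounded. In a Banach space, the rate of growth is determined by the modulus of smoothness.

**Theorem 2.9** *Let $X$ be a real Banach space with $\dim X\ge2$. For $k\ge9$, define $t_k$ by $\rho(t_k)=1/k$. Then*

$$\frac1{8t_k}\le\kappa_k(X)\le\frac7{t_k}.$$

*In particular, $X$ is uniformly smooth if and only if $\kappa_k(X)=o(k)$.*

*Proof.* Write $t=t_k$ and $R=1/t$. By Lemma 2.2, $t<\frac12$ and $t^2\le3/k$.

For the upper bound, we may assume $D\le1$ by scaling. Let $g(0)=0$ and $g'(s)=\min\{1,\max\{0,s/R-1\}\}$. Then $g$ is convex and nondecreasing, $g'$ is $(1/R)$-Lipschitz, and $s\le g(s)+\frac32R$. Put $\varphi(u)=g(\|u\|)$. For $\|h\|\le1$,

$$\begin{aligned}\varphi(v+h)+\varphi(v-h)-2\varphi(v)&\le g'(\|v\|)\big(\|v+h\|+\|v-h\|-2\|v\|\big)+\frac1R\\&\le2R\rho(1/R)+\frac1R\le\frac{5R}k=:\eta.\end{aligned}$$

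The second step uses $g'(\|v\|)=0$ if $\|v\|\le R$, and $\|v\|\rho(1/\|v\|)\le R\rho(1/R)$ otherwise. By convexity,

$$\varphi(v+(1-\lambda)h)\le\lambda\varphi(v)+(1-\lambda)\varphi(v+h),\qquad\varphi(v-\lambda h)\le(1-\lambda)\varphi(v)+\lambda\varphi(v-h).$$

So (2.10) and (2.11) show that $m(\Phi)=\mathbb E\varphi(\Phi x-Y_\Phi)$ satisfies

$$m(\Phi)\le\mathbb E\varphi(v)+\lambda(1-\lambda)\eta\le\lambda m(\Phi_1)+(1-\lambda)m(\Phi_2)+\lambda(1-\lambda)\eta.$$

Since $\lambda(1-\lambda)$ is at most the weight of either branch, induction on the tree gives $m(\Phi)\le j\eta$ for formulas of order at most $j$. For order at most $k$,

$$\|\Phi x-\widehat\Phi x\|\le\mathbb E\|\Phi x-Y_\Phi\|\le k\eta+\tfrac32R\le7R.$$

For the lower bound, choose $\|e\|=1$ and $\|h_0\|\le t$ with

$$\varepsilon:=\tfrac12(\|e+h_0\|+\|e-h_0\|)-1\ge\frac1{2(k-1)}.$$

Write $\|e\pm h_0\|=1+\varepsilon\pm s$, where $|s|\le t$, and put $x=h_0-se$. Then $\|x\|\le2t$, and for $0\le\alpha\le\frac12$,

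$$\|\alpha e\pm x\|\ge\|e\pm h_0\|-(1-\alpha\pm s)=\alpha+\varepsilon.\tag{2.12}$$

The mappings

$$S_\pm u=\pm x+\min\{\tfrac12,\|u-x\|,\|u+x\|\}\,e$$

are nonexpansive. The orbit of $x$ under them is $\{x,-x\}$, so $D\le4t$. Let $\Psi_0=I$ and $\Psi_j=\frac12S_+\Psi_{j-1}+\frac12S_-\Psi_{j-1}$, a formula of order $j$. For $j\ge1$ we have $\widehat\Psi_jx=0$ and $\Psi_jx=\alpha_je$ with $0\le\alpha_j\le\frac12$. By (2.12), $\alpha_{j+1}\ge\min\{\frac12,\alpha_j+\varepsilon\}$. Hence $\alpha_k=\frac12$, and $\kappa_k(X)\ge1/(8t)$.

Finally, $t_k\to0$ and $1/(kt_k)=\rho(t_k)/t_k$. Since $\rho(t)/t$ is monotone, the last assertion follows. ∎

Two corollaries deal with the classical comparisons mentioned in the introduction.

**Corollary 2.10** *For constant weights $\lambda_k=\lambda\in(0,1)$, the best constant in $\|Wx-Vx\|\le c(\lambda)\Delta$, over all Hilbert spaces and all families, is*

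$$c(\lambda)=\begin{cases}\displaystyle\sum_{j\ge0}\lambda^{j+1}\sqrt{\lambda^2+(1-3\lambda)(1-\lambda^j)},&0<\lambda\le\frac13,\\[3mm]\displaystyle\lambda\sqrt{\frac\lambda{1+\lambda}},&\frac13\le\lambda<1.\end{cases}$$

*In particular, if $T:H\to H$ is nonexpansive and $\{T^jx\}$ is bounded, then*

$$\Big\|\Big(I+\frac\lambda{1-\lambda}(I-T)\Big)^{-1}x-(1-\lambda)\sum_{j\ge0}\lambda^jT^jx\Big\|\le c(\lambda)\sup_j\|x-T^jx\|.$$

*For $\lambda\ge\frac13$, this constant is attained in the plane.*

*Proof.* Substitute $p_j=(1-\lambda)\lambda^j$ and $r_k=\lambda/(1-\lambda)$ in Theorem 2.6. For $T_k=T$, (2.2) identifies $W$ with the resolvent. In the example for part (i), all the $e_k$ can be taken equal. ∎

Letting $\lambda\to1$ shows that $1/\sqrt2$ in (2.5) is optimal, even with $\Delta$ replaced by the diameter of the orbit.

**Corollary 2.11** *Let $T$ be a nonexpansive self-mapping of $C\subset H$, let $x_0=x\in C$, and let $x_n=\frac1{n+1}x+\frac n{n+1}Tx_{n-1}$. Then, for $n\geq1$,*

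$$\Big\|x_n-\frac1{n+1}\sum_{j=0}^nT^jx\Big\|\le\frac{\sqrt{n(n-1)/2}}{n+1}\,\max_{0\le j\le n}\|x-T^jx\|.$$

*There are a mapping $T$ of $L^2[0,1]$ and a point $x\ne Tx$ for which equality holds for all $n$.*

*Proof.* Apply (2.5) to $W_n$ with $T_k=T$ and $\lambda_k=\frac{n+1-k}{n+2-k}$ for $k\le n$. Then $W_nx=x_n$ and $p_0=\dots=p_n=\frac1{n+1}$.

For equality, let $\xi_k=\mathbf 1_{[0,k/(2k+2)]}$, $x=2\xi_1$ and $w_k=\frac{(k+2)\xi_{k+1}-x}{k+1}$. For $1\le k\le l$,

$$\|x\|=1,\qquad\langle x,\xi_k\rangle=\tfrac12,\qquad\langle w_k,w_l\rangle=\langle\xi_k,\xi_l\rangle=\frac k{2(k+1)}.$$

In particular, $\|\xi_k-x\|=\|\xi_k\|=\|w_k\|$. So $T0=Tx=0$ and $T\xi_k=w_k$ define a nonexpansive mapping, which we extend by Lemma 2.1. Then $x_n=\xi_n$, the Cesàro mean is $x/(n+1)$, and

$$\Big\|\xi_n-\frac x{n+1}\Big\|^2=\frac{n(n-1)}{2(n+1)^2}.\qquad∎$$

**Remark 2.12** Theorem 2.5 contains Theorem 1.1. To see this, discard zero coefficients and extend $T$ to $H$. Then take $T_1=T$, $x=v_1$, $T_ku=u+v_k-v_{k-1}$ for $2\le k\le n$, and weights with $p_j=\lambda_1a_j$.

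Theorem 2.8 applies to the scheme of [7]. Without its viscosity terms, one step of that scheme is $\beta I+(1-\beta)W_n((1-\gamma)I+\gamma W_nQ)$, where $Q$ is the equilibrium resolvent. This formula has order $2$ for every $n$. Its expansion error is therefore at most $\kappa_2D=\frac{1+\sqrt5}{2\sqrt2}D$.

**Remark 2.13** The recursion behind (2.3) resembles the variance recursion for inductive means in Sturm [9]. Reading iteration weights as probabilities is familiar from the study of Krasnosel'skiĭ–Mann iterations [3]. The upper bound in Theorem 2.9 follows the pattern of the smoothness estimates for series and martingales in [5, 6].

## 3. Numerical Test

We first check the expansion on the interval used in [7], and then evaluate the constants.

**Example 3.1** Let $C=[-1,1]$ and

$$T_1u=\min\{u,\tfrac12-u\},\qquad T_2u=-|u|,\qquad T_3u=-u.$$

Then $F=\{0\}$. Take $n=3$, $\lambda_2=\frac34$, $\lambda_3=\frac12$ and $x=1$. From (1.1), $U_{3,3}x=0$, $U_{3,2}x=\frac14$ and $W_3x=1-\lambda_1+\frac14\lambda_1$. From (1.2),

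$$Vx=1-\lambda_1+\lambda_1\big(-\tfrac18-\tfrac38-\tfrac38\big).$$

Thus $|W_3x-Vx|=\frac98\lambda_1\operatorname{dist}(x,F)$. The error of the expansion can exceed the distance to the common fixed point set.

**Example 3.2** For constant weights and $\Delta=1$, we obtain the following rounded values.

| $\lambda$ | $0.1$ | $0.2$ | $1/3$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|---|
| first bound in (2.5) | 0.030 | 0.082 | 0.167 | 0.289 | 0.619 | 0.698 |
| best constant $c(\lambda)$ | 0.019 | 0.071 | 0.167 | 0.289 | 0.619 | 0.698 |

For the extremal planar mapping with $\lambda\ge\frac13$, Theorem 1.1 allows an error of $\sqrt{\lambda(1-\lambda)}$ at each level. Adding these errors with the factors $\lambda^k$ gives $\lambda\sqrt{\lambda/(1-\lambda)}$. At $\lambda=0.99$ this is about $9.85$, while the true error is about $0.698$.

Two constants are left undetermined. For general weights on both sides of $\frac13$, we have only the upper bound (2.5). Relative to $\operatorname{dist}(x,F)$, Example 3.1 and Theorem 2.5 place the best universal constant between $\frac98$ and $\sqrt2$.

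## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A, **280**(1975), 1511-1514.

[2] R.E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math., **38**(1981), 304-314.

[3] R. Cominetti, J.A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199**(2014), 757-772.

[4] P. Flajolet, J.-C. Raoult, J. Vuillemin, *The number of registers required for evaluating arithmetic expressions*, Theoret. Comput. Sci., **9**(1979), 99-125.

[5] J. Lindenstrauss, *On the modulus of smoothness and divergent series in Banach spaces*, Michigan Math. J., **10**(1963), 241-252.

[6] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., **20**(1975), 326-350.

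[7] A. Razani, M. Yazdi, *Viscosity approximation method for equilibrium and fixed point problems*, Fixed Point Theory, **14**(2013), no. 2, 455-472.

[8] K. Shimoji, W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5**(2001), 387-404.

[9] K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math., **338**(2003), 357-390.

[10] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, preprint, arXiv:2612.42517.

[11] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83-93.

[12] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58**(1992), 486-491.

[13] E.H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, Contributions to Nonlinear Functional Analysis, (E.H. Zarantonello - Ed.), Academic Press, New York, 1971, 237-424.
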